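# Safe Lexicographic Linear Bandits without a Trade-off Assumption: Optimal Regret for Almost Every Instance

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe lexicographic bandits model decisions in which several objectives are ranked by priority and none may fall far below a baseline. Existing guarantees assume that the trade-offs between objectives are bounded by a known constant and that the optimal arm is at least as good as the baseline on every objective. The first assumption fails even on the Euclidean ball, and the second excludes binding safety constraints. We remove both. With three objectives the worst-case regret is then linear, but the hard instances are exceptional. For every compact arm set and almost every parameter, a safe algorithm has regret $\widetilde O(T^{2/3})$ on all objectives, and $\widetilde O(\sqrt T)$ if there are only two. We also determine the minimax rate in $T$, up to logarithms, when any given subset of the $m$ objectives is randomly perturbed. If only the top objective is perturbed, the rates are $T^{1/2}$, $T^{2/3}$ and $T^{3/4}$ for $m=2$, $m=3$ and $m\ge4$. The last rate is caused by binding safety constraints, and it falls to $T^{2/3}$ when all objectives are perturbed. The results cover both stage-wise and cumulative safety.

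## 1 Introduction

In a stochastic linear bandit, a learner repeatedly picks a feature vector and observes a noisy linear reward. With one objective, the optimal regret over $T$ rounds in dimension $d$ is $\widetilde\Theta(d\sqrt T)$ [Dani *et al.*, 2008; Abbasi-Yadkori *et al.*, 2011].

Many applications have several objectives [Drugan and Nowé, 2013], often ranked by importance. Lexicographic bandits compare arms on the first objective, break ties by the second, and so on. The learner should approach the reward of the optimal arm on *every* objective [Hüyük and Tekin, 2021; Xue *et al.*, 2025a]. A deployed learner may also have to retain a $(1-\alpha)$ fraction of a baseline's reward, either cumulatively [Wu *et al.*, 2016; Kazerouni *et al.*, 2017] or in each round [Moradipari *et al.*, 2020].

Xue *et al.* [2026a] combined the two requirements and asked whether single-objective guarantees survive. They obtained $\widetilde O(\sqrt T)$ regret on all objectives under two structural conditions. The first is a known constant $w$ such that, for every arm $x$ and every $i\ge2$,
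$$\mu^i(x)-\mu^i(x^*)\le w\max_{j<i}\{\mu^j(x^*)-\mu^j(x)\},\tag{1}$$
where $\mu^i$ is the $i$-th expected reward and $x^*$ is the optimal arm. The second is that $x^*$ is at least as good as the baseline on every objective.

Both conditions limit how much the objectives can conflict. On the unit ball, moving a distance $s$ from $x^*$ along the sphere loses $O(s^2)$ on the first objective and can gain $\Omega(s)$ on the second. Hence no finite $w$ exists unless the two parameter vectors are parallel. The second condition means that safety never restricts the optimal decision. ***What can be guaranteed for every objective when trade-offs are unbounded and the safety constraints may bind?***

In the worst case, no sublinear guarantee is possible once $m\ge3$. We therefore use smoothed analysis [Spielman and Teng, 2004]. An adversary fixes the instance, and then the parameters of the objectives in a set $J$ are perturbed once, slightly and at random. Table 1 gives the optimal rate for every $m$ and $J$.

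| Perturbed objectives | $m=2$ | $m=3$ | $m\ge4$ |
|---|---|---|---|
| Not the top one ($1\notin J$) | $T^{2/3}$ | $T$ | $T$ |
| The top one, but not all ($1\in J\ne[m]$) | $T^{1/2}$ | $T^{2/3}$ | $T^{3/4}$ |
| All ($J=[m]$) | $T^{1/2}$ | $T^{2/3}$ | $T^{2/3}$ |

*Table 1: Minimax smoothed regret of the worst objective, up to logarithms, under either safety constraint.*

Our contributions are as follows.

- We give two algorithms, LexPO-S and LexPO-C, which attain Table 1 under stage-wise and cumulative safety. Their bounds are polynomial in all other parameters, and their safety does not depend on the perturbation.
- We prove matching lower bounds, which hold even for unsafe learners. For $m\ge3$, holding the top objective to regret $N$ forces regret $\Omega(T/\sqrt N)$ on a lower one.
- We deduce a statement that involves no perturbation. On every compact arm set, almost every instance is safely learnable at the rates in the last row, and these exponents cannot be improved in general.
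- Our main tool is a stability bound for linear programs over arbitrary convex bodies. After a random perturbation, errors of size $\varepsilon$ in the objective and the constraints move the solution by $\widetilde O(\varepsilon)$ in expectation.

Related work is discussed in Appendix A.

## 2 Problem Setting

This section defines the model, the safety constraints and the benchmark, and then states the assumptions.

**Notation.** We write $[m]=\{1,\dots,m\}$, $\|\cdot\|$ for the Euclidean norm, $\|x\|_{\mathrm V}=(x^\top\mathrm Vx)^{1/2}$ and $a_+=\max\{a,0\}$. The symbol $\lesssim$ hides absolute constants. Superscripts index objectives.

**Model.** There are $m\ge2$ objectives with unknown parameters $\Theta=(\theta^1,\dots,\theta^m)$ in $\mathbb R^d$ and expected rewards $\mu^i(x)=\langle\theta^i,x\rangle$. Compact arm sets $\mathcal X_t$ and baselines $b_t\in\mathcal X_t$ are fixed in advance. In round $t$ the learner sees $\mathcal X_t$, $b_t$ and the values $\mu^i(b_t)$, as in Xue *et al.* [2026a]. It plays $x_t\in\mathcal X_t$ and observes a noisy value $y_t^i$ of $\mu^i(x_t)$ for each $i$. Given $\alpha\in(0,1)$, the *slack* of a point $x$ is
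$$g_t^i(x)=\mu^i(x)-(1-\alpha)\mu^i(b_t).$$

**Definition 1** (Safety)**.** *The stage-wise constraint requires $g_t^i(x_t)\ge0$ for all $i$ and $t$. The cumulative constraint requires $\sum_{s\le t}g_s^i(x_s)\ge0$ for all $i$ and $t$.*

**Definition 2** (Safe Lexicographic Optimum)**.** *Let*
$$K_t=\{x\in\operatorname{conv}\mathcal X_t:\ g_t^i(x)\ge0\text{ for all }i\ge2\}.$$
*The point $x_t^*$ maximizes $\mu^1$ over $K_t$, with ties broken by $\mu^2$, then by $\mu^3$, and so on.*

Since $b_t\in K_t$, the point $x_t^*$ is also safe for the first objective. Under the conditions of Xue *et al.* [2026a], it has the same rewards as their optimal arm. For a fixed arm set and baseline it is also optimal among cumulatively safe policies, because their average arm lies in $K_t$. The regret on objective $i$ is
$$R^i(T)=\sum_{t=1}^T\Delta_t^i,\qquad\Delta_t^i=\mu^i(x_t^*)-\mu^i(x_t).$$

**Assumption 1.** *Each noise term $y_t^i-\mu^i(x_t)$ is conditionally $1$-sub-Gaussian.*

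**Assumption 2.** *All arms and all $\theta^i$ have norm at most $1$, and $\mu^i(b_t)\ge\mu_\ell$ for a known $\mu_\ell>0$.*

We set $\gamma=\alpha\mu_\ell$, so that $g_t^i(b_t)\ge\gamma$.

**Assumption 3.** *There are a nonzero subspace $L$ and $r\in(0,1]$ such that, for all $t$, $\mathcal X_t-b_t\subseteq L$ and $\max_{x\in\mathcal X_t}|\langle v,x-b_t\rangle|\ge r$ for every unit vector $v\in L$.*

Every fixed arm set with at least two points satisfies Assumption 3. The assumption only prevents changing arm sets from becoming arbitrarily thin.

**Definition 3** (Smoothed Regret)**.** *Fix $J\subseteq[m]$, $\sigma\in(0,1]$ and centers $\bar\theta^1,\dots,\bar\theta^m$. Independently for each $i\in J$, draw $\theta^i$ uniformly from the ball of radius $\sigma$ around $\bar\theta^i$. For $i\notin J$, set $\theta^i=\bar\theta^i$. Assumption 2 must hold on the whole support. The smoothed regret is $\bar R^i(T)=\mathrm E[R^i(T)_+]$, where the expectation covers both $\Theta$ and the run of the learner.*

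The positive part prevents gains on some parameters from cancelling losses on others. The choice $J=\emptyset$ is the worst-case model.

## 3 Algorithms

Both algorithms choose among *plausible optima*, the arms that are optimal for some parameter consistent with the data. LexPO-S enforces stage-wise safety on convex arm sets. LexPO-C extends it to arbitrary compact arm sets under cumulative safety.

### 3.1 Plausible Optima for Stage-Wise Safety

**Estimation.** Let $u_t=x_t-b_t$ and $c=2\sqrt{d\log(1+T)+2\log(m/\delta)}+2$. The algorithm maintains
$$\mathrm V_t=4\mathrm I+\sum_{s<t}u_su_s^\top,\qquad\hat\theta_t^i=\mathrm V_t^{-1}\sum_{s<t}u_s\big(y_s^i-\mu^i(b_s)\big),$$
and the confidence sets $\mathcal C_t^i=\{\theta:\|\theta\|\le1,\ \|\theta-\hat\theta_t^i\|_{\mathrm V_t}\le c\}$.

**Arm Selection.** Let $\mathcal P_t$ be the set of arms that solve
$$\max_{x\in\mathcal X_t}\ \langle\tilde\theta^1,x\rangle\quad\text{subject to}\quad\tilde g^i(x):=\langle\tilde\theta^i,x-b_t\rangle+\alpha\mu^i(b_t)\ge0\quad(i\ge2)\tag{2}$$
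for some choice of $\tilde\theta^i\in\mathcal C_t^i$, $i\in[m]$. The baseline is strictly feasible in (2), so $\mathcal P_t$ is compact by Berge's maximum theorem. If a confidence set is empty, the algorithm plays $b_t$.

**Algorithm 1** LexPO-S

**Input:** $T,\alpha,\mu_\ell,\delta$ and an exploration length $N\in[T]$.

1. For $t=1,\dots,N$:
   - Let $v_t$ be a unit eigenvector for the smallest eigenvalue of $\mathrm V_t$ restricted to $L=\operatorname{span}(\mathcal X_1-b_1)$.
   - Choose $\tilde x_t\in\arg\max_{x\in\mathcal X_t}|\langle v_t,x-b_t\rangle|$.
   - Play $x_t=b_t+\frac\gamma2(\tilde x_t-b_t)$.
2. For $t=N+1,\dots,T$:
   - Choose $\tilde x_t\in\arg\max_{x\in\mathcal P_t}\sum_{i\ge2}\langle\hat\theta_t^i,x\rangle$.
   - Set $\omega_t=2c\|\tilde x_t-b_t\|_{\mathrm V_t^{-1}}$.
   - Play $x_t=b_t+\frac{\gamma}{\gamma+\omega_t}(\tilde x_t-b_t)$.

Thus the top objective determines the candidates, and the remaining uncertainty is resolved in favor of the lower objectives. To state the guarantee, let $D=c\sqrt{2d\log(1+T)}=\widetilde O(d)$ and
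$$\varepsilon=\frac{12D}{\gamma^2r\sqrt N},\qquad\eta=\frac{24D}{\gamma\sqrt T},\qquad\kappa=\frac{\pi d^{3/2}}{\sigma},\qquad\kappa'=\frac{d^3m^4}{\gamma^3\sigma}.$$

**Theorem 1.** *Let Assumptions 1–3 hold, let every $\mathcal X_t$ be convex, and let $\delta\le1/T$. For every $\Theta$, LexPO-S satisfies the stage-wise constraint with probability at least $1-\delta$. Moreover,*
$$\bar R^i(T)\le\mathrm E\sum_{t=1}^T(\Delta_t^i)_+\lesssim N+T\,\Xi,$$
*where $\Xi$ may be chosen as follows.*

*(a) For any $J$, if $i=1$ or $m=2$: $\ \Xi=\varepsilon$.*

*(b) If $1\in J$, and $i=1$ or $m=2$: $\ \Xi=\kappa\varepsilon^2+\eta$.*

*(c) If $1\in J$, for every $i$: $\ \Xi=\kappa\varepsilon+\sqrt{\kappa\eta}$.*

*(d) If $1\in J$, for every $i$: $\ \Xi=\kappa'\varepsilon\log(eT)$, provided that one of the following holds:*

- *(d1) $m=3$;*
- *(d2) almost surely, $\mu^j(x_t^*)\ge\mu^j(b_t)$ for all $j$ and $t$;*
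- *(d3) $J=[m]$.*

**Remark 1.** Taking $N=\lceil\sqrt T\rceil$ in (b) and (c), and $N=\lceil T^{2/3}\rceil$ in (a) and (d), gives the sublinear entries of Table 1. In the cases of (d), every $N\in[\sqrt T,T^{2/3}]$ gives regret $\widetilde O(N)$ on the top objective and $\widetilde O(T/\sqrt N)$ on the others. Case (d2) shows that the exponent $3/4$ is a cost of safety, since it disappears when the optimum is well inside the constraints.

**Remark 2.** The maximization over $\mathcal P_t$ is needed only for the second objective in (a) and (b), and for (d1). All other bounds hold for any $\tilde x_t\in\mathcal P_t$. For them it suffices to solve the convex program (2) once per round, with any parameters from the confidence sets.

### 3.2 Plausible Optima for Cumulative Safety

LexPO-C first builds a reserve of slack, which then absorbs the fluctuations of randomized rounding.

**Algorithm 2** LexPO-C

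1. Play the baseline for $n_0=\lceil\sqrt{2T\log(m/\delta)}/\gamma\rceil$ rounds.
2. In the remaining rounds, run LexPO-S on the sets $\operatorname{conv}\mathcal X_t$. When it proposes a point, play a random arm of $\mathcal X_t$ whose mean is that point, and pass back the observed rewards.

**Theorem 2.** *Let Assumptions 1–3 hold and let $\delta\le1/T$. For every $\Theta$, LexPO-C satisfies the cumulative constraint with probability at least $1-2\delta$. In each case of Theorem 1, it has $\bar R^i(T)\lesssim N+T\,\Xi+n_0$.*

## 4 Lower Bounds

The lower bounds use a fixed convex arm set, a fixed baseline and standard Gaussian noise. They apply to all learners, whether safe or not.

**Theorem 3.** *Fix $d\ge4$, $m$, $J$, $\alpha$ and $\sigma\le1/100$. For every sufficiently large $T$ and every learner, each statement below holds on some smoothed instance satisfying Assumptions 1–3, with $\mu_\ell=1/10$ and an absolute constant $r$.*

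*(a) If $1\notin J$, then $\max_i\bar R^i(T)\gtrsim T^{2/3}$ for $m=2$, and $\max_i\bar R^i(T)\gtrsim T$ for $m\ge3$.*

*(b) If $1\in J$, then $\bar R^1(T)\gtrsim\sqrt T$. If also $m\ge3$, then*
$$\max_{i\ge2}\bar R^i(T)\gtrsim T\big/\sqrt{\bar R^1(T)},\qquad\text{and hence}\qquad\max_i\bar R^i(T)\gtrsim T^{2/3}.$$

*(c) If $1\in J\ne[m]$ and $m\ge4$, then $\max_{i\ge2}\bar R^i(T)\gtrsim T^{3/4}/\sqrt\alpha$.*

**Remark 3.** Theorems 1–3 establish Table 1, and part (b) shows that the whole trade-off curve in Remark 1 is optimal for $m\ge3$. In particular, $\sqrt T$ regret on the top objective forces $T^{3/4}$ regret on a lower one. For $N=\lceil T^{2/3}\rceil$, the leading term of Theorem 1(c) matches part (c) in $\alpha$ as well as in $T$.

**Remark 4.** The arm set in (c) has two parallel slices, $2h^2$ apart, whose vertices interleave at distance $h$. One objective's safety constraint selects the slice, and the top objective selects a vertex in it. Two further objectives penalize errors to either side. The constraint can be located only to accuracy about $T^{-1/2}$, so the vertex is uncertain by $h\approx T^{-1/4}$.

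The last row of Table 1 also holds instance by instance.

**Corollary 1.** *Let $p=1/2$ if $m=2$ and $p=2/3$ if $m\ge3$. Fix an infinite sequence of arm sets and baselines satisfying Assumptions 2 and 3, and let $\mathcal O$ be the interior of the set of parameters allowed by Assumption 2. With restarts, LexPO-C is cumulatively safe for all time with probability at least $1-\delta$. For Lebesgue-almost every $\Theta\in\mathcal O$, it satisfies*
$$\mathrm E_\Theta[R^i(T)_+]\le C(\Theta)\,T^p\operatorname{polylog}T\qquad\text{for all }i\in[m]\text{ and }T\ge2.$$
*The same holds for LexPO-S and stage-wise safety on convex arm sets.*

*Conversely, there are a fixed arm set and a nonempty open set of parameters such that no learner achieves $\max_i\mathrm E_\Theta[R^i(T)_+]=o(T^p)$ on a subset of positive measure.*

## 5 Conclusion and Future Work

Almost every safe lexicographic linear bandit can be learned without bounded trade-offs and without an optimum that dominates the baseline. In the smoothed minimax sense, the single-objective rate $\sqrt T$ extends to two objectives and no further.

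Several questions remain. We have not optimized the polynomial factors in $d$, $m$, $1/\gamma$, $1/r$ and $1/\sigma$. We do not know an efficient implementation of the maximization over $\mathcal P_t$ used for $m\le3$. Finally, perturbing the top objective removes exact ties in it. Theorem 3(a) shows that some restriction on near-ties is necessary for $m\ge3$, and it would be useful to find perturbation models that preserve known structural ties.

## References

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. In *NeurIPS*, 2011.

G. Alberti and L. Ambrosio. A geometrical approach to monotone functions in $\mathbb R^n$. *Mathematische Zeitschrift*, 230, 1999.

S. Amani, M. Alizadeh, and C. Thrampoulidis. Linear stochastic bandits under safety constraints. In *NeurIPS*, 2019.

R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing*, 35(4), 2006.

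J. Bolte, A. Daniilidis, and A. S. Lewis. Generic optimality conditions for semialgebraic convex programs. *Mathematics of Operations Research*, 36(1), 2011.

G. Carlier, A. Delalande, and Q. Mérigot. Quantitative stability of the pushforward operation by an optimal transport map. arXiv:2401.01088, 2024.

V. Dani, T. P. Hayes, and S. M. Kakade. Stochastic linear optimization under bandit feedback. In *COLT*, 2008.

M. M. Drugan and A. Nowé. Designing multi-objective multi-armed bandits algorithms: A study. In *IJCNN*, 2013.

M. P. Friedlander. Smoothed analysis of stability radii over 0/1 polytopes. arXiv:2611.01584, 2026.

S. Hutchinson, B. Turan, and M. Alizadeh. Directional optimism for safe linear bandits. In *AISTATS*, 2024.

A. Hüyük and C. Tekin. Multi-objective multi-armed bandit with lexicographically ordered and satisficing objectives. *Machine Learning*, 110(6), 2021.

S. Kannan, J. Morgenstern, A. Roth, B. Waggoner, and Z. S. Wu. A smoothed analysis of the greedy algorithm for the linear contextual bandit problem. In *NeurIPS*, 2018.

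A. Kazerouni, M. Ghavamzadeh, Y. Abbasi-Yadkori, and B. Van Roy. Conservative contextual linear bandits. In *NeurIPS*, 2017.

T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

A. Moradipari, C. Thrampoulidis, and M. Alizadeh. Stage-wise conservative linear bandits. In *NeurIPS*, 2020.

A. Pacchiano, M. Ghavamzadeh, and P. Bartlett. Contextual bandits with stage-wise constraints. arXiv:2401.08016, 2024.

P. Rusmevichientong and J. N. Tsitsiklis. Linearly parameterized bandits. *Mathematics of Operations Research*, 35(2), 2010.

D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, 51(3), 2004.

C. Tekin and E. Turgay. Multi-objective contextual multi-armed bandit with a dominant objective. *IEEE Transactions on Signal Processing*, 66(14), 2018.

Y. Wu, R. Shariff, T. Lattimore, and C. Szepesvári. Conservative bandits. In *ICML*, 2016.

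B. Xue, X. Lin, X. Zhang, and Q. Zhang. Multiple trade-offs: An improved approach for lexicographic linear bandits. In *AAAI*, 2025a.

B. Xue, J. Cheng, F. Liu, Y. Wang, L. Zhang, and Q. Zhang. Lexicographic Lipschitz bandits: New algorithms and a lower bound. *JMLR*, 26(223), 2025b.

B. Xue, M. He, Y. Liu, J. Cheng, Z. Zhao, and Q. Zhang. Safe multi-objective linear bandits with hierarchical preferences. 2026a.

B. Xue, J. Cheng, H. Jing, H. Li, and S. Qiu. Efficient online lexicographic generalized low-rank matrix bandits. arXiv:2608.04324, 2026b.

## A Related Work

### A.1 Lexicographic Bandits

Tekin and Turgay [2018] treat two ranked objectives in contextual bandits. Hüyük and Tekin [2021] obtain $T^{2/3}$ bounds for finitely many arms under a priority-based regret, which charges each arm only on its first suboptimal objective. Bounds on the full regret of every objective are known for linear, Lipschitz and low-rank models [Xue *et al.*, 2025a, 2025b, 2026b]. They depend on a finite trade-off parameter as in (1). The closest work is Xue *et al.* [2026a], whose protocol and safety constraints we adopt.

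### A.2 Safety-Constrained Bandits

Binding linear constraints are studied by Amani *et al.* [2019], Pacchiano *et al.* [2024] and Hutchinson *et al.* [2024]. In this line of work, $\sqrt T$ regret is known for the optimized reward without any perturbation. The other quantities only have to stay above their thresholds, whereas we compare each of them with its value at the optimum. We borrow the initial safe exploration and the scaling toward a safe arm from these papers. Exploration followed by greedy play, and $\sqrt T$ lower bounds on the sphere, appear in Rusmevichientong and Tsitsiklis [2010].

### A.3 Generic Stability

Smoothed analyses of bandits usually perturb the contexts in every round [Kannan *et al.*, 2018], whereas we perturb the parameter once.

By Alexandrov's theorem, almost every linear functional decays quadratically away from its maximizer on a compact convex set; see Bolte *et al.* [2011]. Lemma 1 is a quantitative form of this fact. It is close to the estimates of Carlier *et al.* [2024], and its constant is polynomial in the dimension. Lemma 2 follows the idea of the gap bounds of Beier and Vöcking [2006]; see also Friedlander [2026] for 0/1 polytopes. Lemma 3 is motivated by the bounded variation of monotone maps [Alberti and Ambrosio, 1999], and its proof uses the doubling argument behind Marchaud's inequality.

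## B Stability of Perturbed Linear Programs

In this appendix $\theta$ is uniform on a ball of radius $\sigma$ inside the unit ball, and $\phi=\sqrt d/\sigma$. Its maximizer over a fixed compact convex set is almost surely unique, because support functions are differentiable almost everywhere. We use two further standard facts.

**(F1)** Translating $\theta$ by $v$ changes its law by at most $\phi\|v\|$ in total variation. Indeed, the volume lost is at most $\|v\|$ times the area of a central section, and the ratio of unit-ball volumes in dimensions $d-1$ and $d$ is at most $\sqrt d$.

**(F2)** Consider maximizing $\langle\vartheta,x\rangle$ over a compact convex set $X$ of diameter at most $2$, subject to affine constraints $g_i\ge0$. Suppose some point of $X$ has all $g_i\ge s>0$. Then a feasible $x$ is optimal if and only if it maximizes $\langle\vartheta,\cdot\rangle+\sum_i\lambda_ig_i$ over $X$ for some $\lambda\ge0$ with $\lambda_ig_i(x)=0$ for all $i$. Comparison with the strictly feasible point gives $\sum_i\lambda_i\le2\|\vartheta\|/s$.

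The first lemma says that nearly optimal points are usually close to the optimum.

**Lemma 1.** *Let $K$ be a fixed compact convex subset of the unit ball, and let $x^*$ maximize $\theta$ over $K$. For $\rho>0$ define*
$$G_K(\rho)=\max_{x\in K}\{\rho\|x-x^*\|-\langle\theta,x^*-x\rangle\}\ge0.$$
*Then $\mathrm EG_K(\rho)\le\kappa\rho^2$.*

*Proof.* Let $\psi$ be the support function of $K$, and let $\beta(a)=\psi(\theta+a)-\psi(\theta)-\langle a,x^*\rangle$. The function $\beta$ is convex and nonnegative, and $G_K(\rho)=\max_{\|a\|=\rho}\beta(a)$.

Let $\zeta\sim\mathcal N(0,\frac\pi2\rho^2\mathrm I)$. If $\|a\|=\rho$, then $\mathrm E[\zeta\mid\langle\zeta,a\rangle>0]=a$. Jensen's inequality and symmetry give
$$G_K(\rho)\le2\,\mathrm E_\zeta\beta(\zeta)=\mathrm E_\zeta[\psi(\theta+\zeta)-2\psi(\theta)+\psi(\theta-\zeta)].$$
The bracket equals $f(\theta+\zeta)-f(\theta)$ for $f=\psi(\cdot)-\psi(\cdot-\zeta)$, and $|f|\le\|\zeta\|$. By (F1), its mean over $\theta$ is at most $2\phi\|\zeta\|^2$. Hence $\mathrm EG_K(\rho)\le\pi\phi d\rho^2=\kappa\rho^2$. □

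The second lemma says that a constraint which is almost tight at one nearly optimal point is usually almost tight at all of them.

**Lemma 2.** *Let $K$ and $x^*$ be as above, and let $\varepsilon\in(0,1]$. Let $g$ be a fixed affine function with gradient $v$, where $\|v\|\le1$ and $0\le g\le1$ on $K$. Put $A=\{x\in K:\langle\theta,x^*-x\rangle\le8\varepsilon\}$. Define $Q=\max_Ag$ if $\min_Ag\le3\varepsilon$, and $Q=0$ otherwise. Then*
$$\mathrm EQ\le12\varepsilon+64\phi\varepsilon\log(1/\varepsilon).$$

*Proof.* Fix $q\ge12\varepsilon$ and put $s=32\varepsilon/q$. Let $x_\pm$ maximize $\theta\pm sv$ over $K$. Adding their optimality inequalities shows that $g(x_+)\ge g(x_-)$ always.

If $Q>q$, there are $y_0,y_1\in A$ with $g(y_0)\le q/4$ and $g(y_1)>q$. Optimality of $x_\pm$ gives
$$s\,(g(y_1)-g(x_+))\le\langle\theta,x_+-y_1\rangle\le8\varepsilon,\qquad s\,(g(x_-)-g(y_0))\le\langle\theta,x_--y_0\rangle\le8\varepsilon.$$
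Thus $g(x_-)\le q/2<g(x_+)$. By (F1),
$$\Pr(Q>q)\le\Pr(g(x_+)>q/2)-\Pr(g(x_-)>q/2)\le2s\phi=64\phi\varepsilon/q.$$
Since $Q\le1$, integrating this tail bound proves the claim. □

The third lemma allows errors in the constraints as well as in the objective.

**Lemma 3.** *Let $Z$ be a compact convex set whose diameter and points' norms are at most $2$. Let $\theta^2,\dots,\theta^m$ be fixed vectors with $\langle\theta^i,z_0\rangle\ge\gamma/2$ for a common $z_0\in Z$. Let $\mathrm P(\theta,\tau)$ be the program*
$$\max_{z\in Z}\ \langle\theta,z\rangle\quad\text{subject to}\quad\langle\theta^i,z\rangle+\tau_i\ge0\quad(i\ge2).$$
*Let $\tau$ be uniform on $[0,\tau_0]^{m-1}$ and independent of $\theta$, where $\tau_0=\gamma^2\sigma/(dm)$. Let $S_\varepsilon$ be the set of all solutions of $\mathrm P(\theta+a,\tau+s)$ with $\|a\|\le\varepsilon$ and $\|s\|_\infty\le\varepsilon$. Then*
$$\mathrm E\operatorname{diam}S_\varepsilon\lesssim\kappa'\varepsilon\log(e+1/\varepsilon).$$

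*Proof.* Let $H(\theta,\tau)$ be the optimal value. Consider the region where $\|\theta\|\le2$ and $\min_i\tau_i\ge-\gamma/4$, which contains every point used below. There $H$ is convex and $2$-Lipschitz in $\theta$. It is concave in $\tau$ and, by (F2), $16/\gamma$-Lipschitz for $\|\cdot\|_\infty$. Put $\Gamma=1/(\gamma\tau_0)$.

*Pure differences.* Take a second difference of $H$ along one coordinate, with step $\rho\le\gamma/16$, at a fixed translate of $(\theta,\tau)$. It has constant sign, by convexity or concavity. The corresponding first difference is bounded by $16\rho/\gamma$. Shifting that coordinate by $\rho$ changes the law of $(\theta,\tau)$ by at most $\rho/\tau_0$ in total variation, since $\phi\le1/\tau_0$. The second difference therefore has expected absolute value at most $32\Gamma\rho^2$.

*Mixed differences.* Let $\mathsf A$ shift one coordinate of $\theta$ by $\pm\rho$, and let $\mathsf B$ shift one coordinate of $\tau$ by $\pm\rho$. Put $M_\rho=(\mathsf A-1)(\mathsf B-1)H$. Since $M_{2\rho}=(\mathsf A^2-1)(\mathsf B^2-1)H$,
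$$M_{2\rho}-4M_\rho=(\mathsf B^2-1)(\mathsf A-1)^2H+2(\mathsf A-1)(\mathsf B-1)^2H.$$
The right side is a signed sum of six pure second differences. Hence, for $\rho\le\gamma/16$,
$$\frac{\mathrm E|M_\rho|}{\rho^2}\le\frac{\mathrm E|M_{2\rho}|}{(2\rho)^2}+48\Gamma.$$
Iterate until the step lies in $(\gamma/16,\gamma/8]$. At that step the ratio is at most $64/\gamma$, because $|M_\rho|\le4\rho$. We obtain $\mathrm E|M_\rho|\lesssim\Gamma\rho^2\log(1/\rho)$.

*From differences to solutions.* Set $\rho=2m\sqrt d\,\varepsilon$. If $\rho>\gamma/16$, the lemma follows from $\operatorname{diam}Z\le2$. Otherwise, let $Y$ be the sum of the absolute values of all central pure second differences and all mixed differences at $(\theta,\tau)$ with step $\rho$. There are $O(dm)$ of them, so $\mathrm EY\lesssim dm\Gamma\rho^2\log(1/\rho)$.

Let $z^*$ solve $\mathrm P(\theta,\tau)$, let $\lambda^*$ be a supergradient of $H(\theta,\cdot)$ at $\tau$, and define
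$$F(a,s)=H(\theta+a,\tau+s)-H(\theta,\tau)-\langle a,z^*\rangle-\langle s,\lambda^*\rangle.$$
Call a vector *axial* if it is $0$ or $\pm\rho$ times a coordinate vector. For axial $a$ and $s$, the value $F(a,s)$ is the sum of $F(a,0)$, $F(0,s)$ and a mixed difference. Since $F(\cdot,0)\ge0$ and $F(0,\cdot)\le0$, the first two terms are bounded in absolute value by central second differences. Thus $|F(a,s)|\le Y$.

For axial $a$ and $\|s\|_1\le\rho$, concavity in $s$ gives
$$-Y\le F(a,s)\le2F(a,0)-F(a,-s)\le3Y.$$
For $\|a\|_1\le\rho$ and $\|s\|_1\le\rho$, convexity in $a$ then gives
$$3Y\ge F(a,s)\ge2F(0,s)-F(-a,s)\ge-5Y.$$

Now let $z\in S_\varepsilon$ solve $\mathrm P(\theta+a,\tau+s)$, and let $a'$ have length $\varepsilon$ in the direction of $z-z^*$. The point $z$ is feasible for $\mathrm P(\theta+a+a',\tau+s)$, so
$$\varepsilon\|z-z^*\|\le F(a+a',s)-F(a,s)\le8Y.$$
Therefore $\mathrm E\operatorname{diam}S_\varepsilon\le16\,\mathrm EY/\varepsilon\lesssim\kappa'\varepsilon\log(1/\varepsilon)$. □

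## C Proof of Theorem 1

We allow the noise to be $2$-sub-Gaussian, which is needed in Appendix D. Theorem 2 and Lemma 11 of Abbasi-Yadkori *et al.* [2011], with a union bound over objectives, give two facts. First, for every $\Theta$, the event $\mathcal E=\{\theta^i\in\mathcal C_t^i\text{ for all }i,t\}$ has probability at least $1-\delta$. Second,
$$\sum_{t\le T}\|u_t\|^2_{\mathrm V_t^{-1}}\le2d\log(1+T)=D^2/c^2.\tag{3}$$
We work on $\mathcal E$, where $x_t^*\in\mathcal P_t$.

**Safety.** For $t\le N$ we have $\|u_t\|\le\gamma$, so $g_t^i(x_t)\ge0$.

For $t>N$, take parameters $\tilde\theta^i$ for which $\tilde x_t$ solves (2), and define $\tilde g^1$ by the formula in (2). Then $\tilde g^i(\tilde x_t)\ge0$ for all $i$. For $i=1$ this holds because $b_t$ is feasible. Moreover,
$$|g_t^i(\tilde x_t)-\tilde g^i(\tilde x_t)|\le\omega_t.\tag{4}$$
Hence $g_t^i(x_t)\ge(-\gamma\omega_t+\omega_t\gamma)/(\gamma+\omega_t)=0$. In particular, $x_t\in K_t$.

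**Bounding the Exploration Rounds.** The first $N$ rounds and the complement of $\mathcal E$ contribute at most $2N+2$ in expectation. If $\varepsilon>1$, all the regret bounds are trivial, so assume $\varepsilon\le1$.

The subspace $L$ is invariant under $\mathrm V_t$. Let $\Lambda_t$ be the smallest eigenvalue of the restriction, which is nondecreasing in $t$. For $t\le N$ we have $\|u_t\|^2_{\mathrm V_t^{-1}}\ge\gamma^2r^2/(4\Lambda_{N+1})$. By (3), $2c/\sqrt{\Lambda_{N+1}}\le\gamma\varepsilon/3$.

Let $\Pi$ be the orthogonal projection onto $L$. For $t>N$ it follows that
$$\|\Pi(\tilde\theta^i-\theta^i)\|\le\gamma\varepsilon/3,\qquad\|\Pi(\hat\theta_t^i-\theta^i)\|\le\varepsilon,\qquad\omega_t\le\gamma\varepsilon.\tag{5}$$

Put $\eta_t=6\omega_t/\gamma$. Since $\omega_t\le\gamma$, we have $\omega_t\le4c\|u_t\|_{\mathrm V_t^{-1}}$. The definition of $x_t$, together with (3) and Cauchy–Schwarz, gives
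$$\|x_t-\tilde x_t\|\le\eta_t/3\le2\varepsilon,\qquad\sum_{t>N}\eta_t\le T\eta.\tag{6}$$

**Bounding the Remaining Rounds.** Fix $t>N$ and write $\ell_t=\|x_t-x_t^*\|$.

**Lemma 4.** *There are $\lambda\ge0$ and a vector $a$ with $\|a\|\le\varepsilon$ such that $\lambda_i\tilde g^i(\tilde x_t)=0$ for $i\ge2$, and $\tilde x_t$ maximizes $\theta^1+a+\sum_{i\ge2}\lambda_i\theta^i$ over $\mathcal X_t$. Furthermore,*
$$0\le\Delta_t^1\le\varepsilon\ell_t+\eta_t\le8\varepsilon,\qquad\sum_{i\ge2}\Delta_t^i\le(m-1)(\varepsilon\ell_t+\eta_t).\tag{7}$$

*Proof.* Apply (F2) to (2). The multipliers satisfy $\sum_i\lambda_i\le2/\gamma$. Set
$$a=\Pi\Big(\tilde\theta^1-\theta^1+\sum_{i\ge2}\lambda_i(\tilde\theta^i-\theta^i)\Big).$$
By (5), $\|a\|\le\varepsilon$. The first claim follows because differences of arms lie in $L$.

Comparing $\tilde x_t$ with $x_t^*$ and using (4),
$$\langle\theta^1+a,x_t^*-\tilde x_t\rangle\le\sum_i\lambda_i\big(g_t^i(\tilde x_t)-g_t^i(x_t^*)\big)\le2\omega_t/\gamma=\eta_t/3.$$
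Replacing $\tilde x_t$ by $x_t$ adds at most $2\eta_t/3$, since $\|\theta^1+a\|\le2$. This gives the upper bound on $\Delta_t^1$. The lower bound holds because $x_t\in K_t$.

Finally, $x_t^*\in\mathcal P_t$ implies $\sum_{i\ge2}\langle\hat\theta_t^i,x_t^*-\tilde x_t\rangle\le0$. By (5),
$$\sum_{i\ge2}\Delta_t^i\le(m-1)\big(\varepsilon\|x_t^*-\tilde x_t\|+\|\tilde x_t-x_t\|\big),$$
and (6) finishes the proof. □

**Part (a).** This is immediate from (7).

**Parts (b) and (c).** Condition on $\theta^2,\dots,\theta^m$. Then $K_t$ is fixed and $\theta^1$ is still uniform on its ball, so Lemma 1 applies. The definition of $G_{K_t}$ and (7) give $\rho\ell_t\le\varepsilon\ell_t+\eta_t+G_{K_t}(\rho)$. Hence
$$\ell_t\le2\big(\eta_t+G_{K_t}(\rho)\big)/\rho\qquad\text{for }\rho\ge2\varepsilon.$$

For $\rho=2\varepsilon$, this gives $\varepsilon\ell_t+\eta_t\le2\eta_t+G_{K_t}(2\varepsilon)$. By (6) and Lemma 1, the expected sum over $t$ is at most $2T\eta+4T\kappa\varepsilon^2$. Together with (7), this proves (b).

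For $\rho=2\varepsilon+\sqrt{\eta/\kappa}$, the expected sum of the $\ell_t$ is at most
$$2T(\eta/\rho+\kappa\rho)\le4T(\kappa\varepsilon+\sqrt{\kappa\eta}).$$
Since $|\Delta_t^i|\le\ell_t$, this proves (c).

**Parts (d1) and (d2).** Keep the same conditioning. Let $Q^k$ be the variable of Lemma 2 for $K_t$ and $g_t^k$, and let $U=G_{\mathcal X_t}(2\varepsilon)/\varepsilon$. Since $\varepsilon\ge T^{-1/2}$, Lemmas 1 and 2 give
$$\mathrm EU\le4\kappa\varepsilon,\qquad\mathrm EQ^k\lesssim\phi\varepsilon\log(eT).$$
By (7), both $x_t$ and $x_t^*$ belong to the set $A$ of Lemma 2. Call $k\ge2$ *tight* if $\min\{g_t^k(x_t),g_t^k(x_t^*)\}\le3\varepsilon$.

Suppose that no index is tight. Then no constraint binds at $x_t^*$, so $x_t^*$ maximizes $\theta^1$ over all of $\mathcal X_t$. Also $\lambda=0$ in Lemma 4, because $\lambda_k>0$ would give $g_t^k(x_t)\le3\varepsilon$ by (4)–(6). Thus $\langle\theta^1,x_t^*-\tilde x_t\rangle\le\varepsilon\|x_t^*-\tilde x_t\|$. By the definition of $U$, we get $\|x_t^*-\tilde x_t\|\le U$, and so $\ell_t\le U+2\varepsilon$.

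Suppose instead that $k$ is tight. Then $g_t^k(x_t)$ and $g_t^k(x_t^*)$ both lie in $[0,Q^k]$, so $|\Delta_t^k|\le Q^k$.

- Under (d1), (7) gives $\Delta_t^2+\Delta_t^3\le16\varepsilon$. Hence both gaps are at most $Q^k+16\varepsilon$.
- Under (d2), $Q^k\ge g_t^k(x_t^*)\ge\gamma$. Hence every gap is at most $2\le2Q^k/\gamma$.

In all cases,
$$(\Delta_t^i)_+\le U+16\varepsilon+\frac2\gamma\sum_{k\ge2}Q^k,$$
and the right side has expectation $\lesssim\kappa'\varepsilon\log(eT)$.

**Part (d3).** Lemma 3 needs random thresholds, whereas our randomness is in the vectors $\theta^i$. We convert one into the other by a change of variables.

Let $Z=\mathcal X_t-(1-\alpha)b_t$. Let $z^*$, $\tilde z$ and $z_0=\alpha b_t$ be the translates of $x_t^*$, $\tilde x_t$ and $b_t$. In these coordinates the slack is $\langle\theta^i,z\rangle$, and the optimal value $\nu(\Theta)=\langle\theta^1,z^*\rangle$ is at least $\gamma$. For the analysis only, draw $\tau$ independently as in Lemma 3 and set
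$$\check\theta^i=\theta^i-\frac{\tau_i}{\nu(\Theta)}\,\theta^1\qquad(i\ge2).$$
Let $\check S$ be the set $S_{11\varepsilon}$ of Lemma 3 for the objective $\theta^1$, the constraint vectors $\check\theta^i$ and the thresholds $\tau$.

*Step 1: $\tilde z$ and $z^*$ lie in $\check S$.* We have
$$\langle\check\theta^i,\tilde z\rangle+\tau_i=g_t^i(\tilde x_t)+\frac{\tau_i}{\nu}\big(\nu-\langle\theta^1,\tilde z\rangle\big).$$
By (6), (7) and $\tau_i\le\gamma\le\nu$, the last term is at most $10\varepsilon$ in absolute value. By (4), there are numbers $s_i$ with $|s_i|\le11\varepsilon$ and
$$\langle\check\theta^i,\tilde z\rangle+\tau_i+s_i=\tilde g^i(\tilde x_t).$$
So $\tilde z$ is feasible for the thresholds $\tau+s$, and complementary slackness holds. The functional in Lemma 4 equals
$$\Big(1+\sum_i\lambda_i\tau_i/\nu\Big)\theta^1+a+\sum_i\lambda_i\check\theta^i.$$
Dividing by the coefficient of $\theta^1$, which is at least $1$, and applying (F2) shows that $\tilde z\in\check S$. The same calculation with the multipliers of $z^*$, and with $a=0$ and $s=0$, shows that $z^*\in\check S$. Therefore $\ell_t\le\operatorname{diam}\check S+2\varepsilon$.

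*Step 2: the law of $(\check\theta^i)_{i\ge2}$.* Fix $\theta^1$ and $\tau$, and let $W=(\tau_i\theta^1)_{i\ge2}$, which is almost surely nonzero. The change of variables preserves each line parallel to $W$. Parametrize such a line by adding $qW$ to a base point. The map then acts as $q\mapsto q-1/\nu(q)$.

On the support, $\nu(q)$ is nondecreasing in $q$. Indeed, an optimal $z$ has $\langle\theta^1,z\rangle>0$, so it stays feasible as $q$ grows. The map is therefore injective on the line, with a $1$-Lipschitz inverse. By Fubini's theorem, $(\check\theta^i)_{i\ge2}$ has a density no larger than the constant density of $(\theta^i)_{i\ge2}$.

Each vector moves by at most $\tau_0/\gamma=\gamma\sigma/(dm)$. Enlarging the $m-1$ balls by this amount multiplies the volume of their product by at most $e$. Thus the law of $(\check\theta^i)_{i\ge2}$ is at most $e$ times the uniform law on the enlarged product. That uniform law does not depend on $\theta^1$ or $\tau$, and every vector in the enlarged balls has inner product at least $\gamma/2$ with $z_0$.

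We may therefore apply Lemma 3 for each fixed point of the enlarged product. This gives $\mathrm E\operatorname{diam}\check S\lesssim\kappa'\varepsilon\log(eT)$. Summing over $t$ proves (d3) and completes the proof of Theorem 1. □

## D Proof of Theorem 2

Let $x_t'$ be the point proposed by LexPO-S, and let $x_t$ be the arm played. The increments $\langle\theta^i,x_t-x_t'\rangle$ have conditional mean zero and lie in an interval of length $2$, so they are conditionally $1$-sub-Gaussian. The rewards passed back thus have mean $\mu^i(x_t')$ and $\sqrt2$-sub-Gaussian noise, and Appendix C applies to the points $x_t'$.

By the maximal Azuma–Hoeffding inequality, with probability at least $1-\delta$, all partial sums of these increments are at least $-\sqrt{2T\log(m/\delta)}$, for all $i$. The initial rounds supply slack at least $\gamma n_0$, which covers this amount. On $\mathcal E$, every $x_t'$ has nonnegative slack. The cumulative constraint follows.

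The initial rounds add at most $2n_0$ to $\bar R^i(T)$. Rounding adds at most the expected absolute value of the martingale, which is at most $\sqrt T\lesssim n_0$. □

## E Proof of Theorem 3

We use the first four coordinates and pad with zeros. In this appendix numerical subscripts denote coordinates, and $\bar x$ is the learner's average arm, so that $R^i(T)=T\langle\theta^i,x^*-\bar x\rangle$. Let
$$b=(\tfrac14,0,0,0),\qquad\theta^\circ=(\tfrac12,\tfrac12,0,\tfrac12),\qquad\theta^\pm=(\tfrac12,\tfrac12,\pm\tfrac14,\tfrac12).$$
Unspecified objectives have center $\theta^\circ$. Assumption 2 holds with $\mu_\ell=1/10$ in all three constructions. The instances we compare always have identical baseline rewards.

We use the Bretagnolle–Huber inequality
$$\Pr(E)+\Pr{}'(E^c)\ge\tfrac12e^{-\mathrm{KL}(\Pr,\Pr')}.$$
For Gaussian rewards, the divergence is half the expected sum of squared differences in mean rewards at the played arms [Lattimore and Szepesvári, 2020, Theorem 14.2 and Lemma 15.1].

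**Lemma 5.** *Let $\vartheta^\pm$ be within $1/100$ of $\theta^\pm$, and let $\xi\ge0$. If $u_1,u_4\ge-\xi$ and $u_2\ge-\xi-|u_3|/20$, then $\max_\pm\langle\vartheta^\pm,u\rangle\ge|u_3|/5-2\xi$.*

*Proof.* Choose the sign that matches $u_3$. The inner product is then at least $0.24|u_3|-0.51(3\xi+|u_3|/20)$. □

**Part (a).** Let $\mathcal X=[0,\frac14]^4$ and $\bar\theta^2=\theta^-$. If $m\ge3$, let $\bar\theta^3=\theta^+$. Compare the instances $\theta^1=(\frac12,\frac12,\pm h,\frac12)$, where $0<h\le1/4$.

The maximizers of $\theta^1$ are $(\frac14,\frac14,\frac14,\frac14)$ for the sign $+$ and $(\frac14,\frac14,0,\frac14)$ for the sign $-$. Both beat $b$ on every objective, so they are the optimal arms. Consequently:

- under $-$, we have $R^2\ge T\bar x_3/5$;
- under $+$, we have $R^1\ge Th(\frac14-\bar x_3)$ and, if $m\ge3$, $R^3\ge T(\frac14-\bar x_3)/5$.

The divergence satisfies
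$$\mathrm{KL}(\Pr{}_-,\Pr{}_+)\le\tfrac12h^2T\,\mathrm E_-\bar x_3\le\min\{h^2T,\ 3h^2\bar R_-^2\},$$
where $\bar R_-^2$ is the smoothed regret of the second objective under $-$.

Apply Bretagnolle–Huber to $E=\{\bar x_3\ge1/8\}$. For $m\ge3$, take $h=T^{-1/2}/4$. The divergence is at most $1$, so one instance has linear regret. For $m=2$, take $h=T^{-1/3}/4$. Either $\bar R_-^2\ge T^{2/3}$, or the divergence is at most $1$ and one instance has regret $\gtrsim Th\gtrsim T^{2/3}$.

**Part (b).** Let
$$\mathcal X=\{x:\ x_1,x_4\in[0,\tfrac14],\ \|(x_2,x_3)\|\le\tfrac12\},$$
with $\bar\theta^1=\theta^\circ$, $\bar\theta^2=\theta^-$ and, if $m\ge3$, $\bar\theta^3=\theta^+$.

Write $(\theta_2^1,\theta_3^1)=\varrho n$, where $\|n\|=1$ and $\varrho\in[0.49,0.51]$. The maximizer $x^*=(\frac14,\frac n2,\frac14)$ beats $b$ on every objective, so it is the optimal arm. For an arm $x$ with $y=(x_2,x_3)$,
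$$\langle\theta^1,x^*-x\rangle\ge\varrho\big(\tfrac12-\langle n,y\rangle\big)\ge\varrho\,\|y-\tfrac n2\|^2.\tag{8}$$

Let $\Theta'$ be obtained from $\Theta$ by rotating $n$ through a small angle $h>0$, and suppose that both lie in the support. Write $\mathcal R^i(\Theta)=\mathrm E_\Theta[R^i(T)_+]$. Only the first objective changes, and its mean at $x$ changes by at most $\varrho(h\|y-n/2\|+h^2/4)$. By (8),
$$\mathrm{KL}(\Pr{}_\Theta,\Pr{}_{\Theta'})\le h^2\mathcal R^1(\Theta)+Th^4.$$

The third coordinates of the two optimal arms differ by at least $h/3$. In either instance, suppose that $|x_3^*-\bar x_3|\ge h/6$. Then (8) gives $R^1\ge Th^2/100$. For $u=x^*-\bar x$ we have $u_1,u_4\ge0$ and $\theta_2^1u_2+\theta_3^1u_3\ge0$. So for $m\ge3$, Lemma 5 with $\xi=0$ gives $\max\{R^2,R^3\}\ge Th/30$.

By Bretagnolle–Huber, whenever $h^2\mathcal R^1(\Theta)\le1$ and $Th^4\le1$,
$$\mathcal R^1(\Theta)+\mathcal R^1(\Theta')\gtrsim Th^2,\qquad\sum_{i=2}^3\big(\mathcal R^i(\Theta)+\mathcal R^i(\Theta')\big)\gtrsim Th\quad(\text{if }m\ge3).\tag{9}$$

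Let $\mathcal G$ be the set of parameters in the support with $\mathcal R^i(\Theta)\le12\bar R^i(T)$ for all $i\le\min\{m,3\}$. By Markov's inequality, $\mathcal G$ has probability at least $3/4$. Take
$$h=\max\{12\bar R^1(T),\sqrt T\}^{-1/2}.$$
The rotation maps the ball of $\theta^1$ onto a translate by at most $h/2$. By (F1), for large $T$ there is $\Theta\in\mathcal G$ with $\Theta'\in\mathcal G$.

The first inequality in (9) now gives $\bar R^1(T)\gtrsim\sqrt T$, so $h\gtrsim\bar R^1(T)^{-1/2}$. The second gives the claimed trade-off.

**Part (c).** Choose $k\notin J$, and give two other lower objectives the centers $\theta^+$ and $\theta^-$. Let $\bar\theta^1=\theta^\circ$. Put $h=(\alpha^2T)^{-1/4}$, which is at most $1/100$ for large $T$. For integers $l$ with $|l|h\le1/4$, define
$$q_l=\big(\tfrac12-l^2h^2,\ \ lh,\ \ \tfrac14+2h^2\,\mathbb 1\{l\text{ odd}\}\big),\qquad\mathcal X=[0,\tfrac14]\times\operatorname{conv}\big(\{0\}\cup\{q_l\}_l\big).$$
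The second factor contains $0$, $q_0$ and $q_{\pm l}$ for an even $l$ with $lh\in[\frac15,\frac14]$. These points span a simplex whose inradius is bounded below by an absolute constant, so Assumption 3 holds.

Compare the two instances
$$\theta^k=\Big(\tfrac12,\,0,\,0,\,-\frac{\alpha}{8\chi}\Big),\qquad\chi\in\{\tfrac14,\ \tfrac14+2h^2\}.$$
Constraint $k$ implies $x_4\le\chi$, and is equivalent to it when $x_1=1/4$.

Condition on all the other parameters, and let $f(x)=\theta_2^1x_2+\theta_3^1x_3$. At $q_l$, the value of $f$ is $f^*-\theta_2^1(lh-v^*)^2$, where $f^*\ge0.245$ and $|v^*|\le0.011$. Hence $f\le f^*$ on $\mathcal X$. The best vertex of each parity is almost surely unique and has $f\ge f^*-0.51h^2$.

We first maximize $\theta^1$ under constraint $k$ alone. The maximizer has $x_1=1/4$, and its other coordinates are as follows.

- If $\chi=\frac14+2h^2$, the constraint is then vacuous. Odd vertices gain at least $0.98h^2$ from their fourth coordinate, so the maximizer is the best odd vertex.
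- If $\chi=\frac14$, consider $f(x)-x_4/2$. It equals $0$ at the origin and is at most $f^*-\frac18-h^2$ at odd vertices. At the best even vertex it is at least $f^*-\frac18-0.51h^2>0$. That vertex therefore maximizes it uniquely, and it also maximizes $x_4$ subject to $x_4\le\frac14$. So it is the maximizer.

Both points satisfy all the other constraints, so they are the optimal arms. Their third coordinates differ by at least $h$.

In either instance, $u=x^*-\bar x$ satisfies $u_1\ge0$, $u_4\ge-2h^2$ and $f(u)\ge-0.51h^2$. Lemma 5 therefore applies with $\xi=2h^2$. Whenever $|u_3|\ge h/2$, one of the two objectives centered at $\theta^\pm$ has regret at least
$$T(h/10-4h^2)\ge Th/20.$$

The two values of $\theta^k$ differ by at most $4\alpha h^2$, so the divergence is at most $8\alpha^2Th^4=8$. By Bretagnolle–Huber, the probabilities of $|u_3|\ge h/2$ in the two instances sum to at least $e^{-8}/2$. Averaging over the other parameters, one of the two smoothed instances has
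$$\max_{i\ge2}\bar R^i(T)\gtrsim Th=T^{3/4}/\sqrt\alpha.\qquad\square$$

## F Proof of Corollary 1

**Upper Bound.** In epoch $k\ge1$, restart with horizon $2^k$, confidence parameter $\delta2^{-k-1}$ and $N=\lceil2^{pk}\rceil$. Safety within every epoch implies safety overall, and the failure probabilities sum to at most $\delta$.

Let $Y_k(\Theta)$ be the expected sum of the positive gaps of the points proposed by LexPO-S, over all objectives and all rounds of epoch $k$. Take a product of closed balls of equal radius inside $\mathcal O$. By Theorem 1(b) or (d3), the average of $Y_k$ over this product is $O(2^{pk}k^{C_0})$ for an absolute constant $C_0$. Hence
$$\sum_kY_k(\Theta)\,2^{-pk}k^{-C_0-2}<\infty$$
almost everywhere on the product. Countably many such products cover $\mathcal O$.

Summing over the epochs up to time $T$ gives the bound for LexPO-S. For LexPO-C, the reserve and the rounding add $O(\sqrt{k2^k})$ on any prefix of epoch $k$, as in Appendix D.

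**Lower Bound.** Use the arm set of Theorem 3(b) and the interior of its support for $J=[m]$. Suppose that $\max_i\mathcal R^i(\Theta)=o(T^p)$ on a subset of positive measure. By Egorov's theorem, this holds uniformly on some set $\mathcal G$ of positive measure.

Take $h=T^{-p/2}$. Rotations act continuously on $L^1$, so for large $T$ there is $\Theta\in\mathcal G$ whose rotation $\Theta'$ also lies in $\mathcal G$. The conditions of (9) hold for large $T$. Its first inequality for $m=2$, or its second for $m\ge3$, then gives regret $\gtrsim T^p$ at $\Theta$ or $\Theta'$. This contradicts the uniform bound on $\mathcal G$. □
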